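\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Optimal Bounds for Copula Integrals by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hofer and Iac\`o showed that the integral of a step function with respect to a copula is maximized by the shuffle of $M$ belonging to an optimal assignment. Their proof rests on the Birkhoff--von Neumann Theorem. We give a short proof from first principles: we raise the first row of the matrix, exchange the columns of two tokens, and take an expectation. The approximation theorem for continuous integrands and its rate of convergence follow. As applications we obtain the sharp bound for uniformly distributed sequences and the Birkhoff--von Neumann Theorem itself.
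\end{abstract}

\section{Introduction}\label{intro}

How large can $\mathbb{E}[f(X,Y)]$ be if the distributions of $X$ and $Y$ are known, but their dependence is not? The question arises in model-free option pricing \cite{tank} and in uniform distribution theory \cite{fial}. For supermodular $f$ the answer is classical; see Tchen \cite{tchen}. Hofer and Iac\`o \cite{hi} answered it for every $f$ which is constant on the cells of a square grid, by reducing it to a linear assignment problem. The connection with optimal transport is described in \cite{itt}.

The proof in \cite{hi} turns a copula into a doubly stochastic matrix and leaves the main step to the Birkhoff--von Neumann Theorem \cite{birk}. That theorem is usually derived from the marriage theorem by induction on the number of positive entries. The short proofs of Mirsky \cite{mirsky} and Hurlbert \cite{hurl} instead find a cycle in the matrix, shift a small mass along it, and conclude by an extremal argument on the polytope.

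There are also proofs which bypass that theorem. Brezis \cite{brezis} gives an elementary one, in which dual variables are built by optimizing sums along chains of indices, as in Rockafellar \cite{rock}, and the chains are controlled by cyclical monotonicity. Beiglb\"ock \cite{beig} passes from cyclical monotonicity to optimality by the ergodic theorem; see also \cite{eln}. One can also run the Hungarian Algorithm \cite{kuhn} or an auction \cite{bert}, which requires an invariant and a proof of termination.

The proof below compares just two permutations. It needs no polytope, cyclical monotonicity, induction, iteration, limit or case distinction, and its only combinatorial input is that an even cycle can be coloured alternately. These are the respects in which we regard it as simpler than the proofs above.

Its ingredients are not ours. Saturating an instance and then superimposing two matchings is the strategy of Lov\'asz's proof \cite{lov} of Tutte's theorem, and the saturation goes back to Tutte; see Seb\H{o} \cite{sebo}. The alternate colouring is the degree two case of K\H{o}nig's theorem \cite{konig}. The additive majorant which we obtain exists by Egerv\'ary's theorem \cite{eger}. The closest earlier result is that of Demange \cite{dem} and Leonard \cite{leo}, who showed that marginal contributions are equilibrium prices in an assignment market; for combinatorial treatments see \cite[Section 15.9]{ek} and \cite{rough}. Up to a constant, our raised row consists of such prices. Our contribution is the observation that, once a single row is saturated, the whole equilibrium inequality is one exchange between two optimal permutations. We have not met this argument in the literature, although in so classical a subject we cannot exclude that it has been noticed before.

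Section \ref{mainsec} contains the definitions, the proof for step functions and the passage to continuous integrands. Section \ref{appl} gives two applications.

\section{Main Results}\label{mainsec}

We use the probabilistic description of copulas; see \cite{nelsen} for the equivalent axioms.

\begin{definition}[Copula]
A copula $C$ is the joint distribution function of two random variables $X,Y$, each uniformly distributed on $[0,1[$. We write $\mathcal{C}$ for the set of copulas and
\[
 \int f\,dC=\int_{[0,1[^2}f(x,y)\,dC(x,y)=\mathbb{E}[f(X,Y)].
\]
\end{definition}

Let $I_n$ be the partition of $[0,1[$ into the intervals $E_i=[\frac{i-1}{n},\frac{i}{n}[$, $i=1,\dots,n$, and let $\mathcal{P}$ be the set of permutations of $\{1,\dots,n\}$. Only the following shuffles are needed.

\begin{definition}[Shuffles of $M$]
For $\pi\in\mathcal{P}$, the shuffle of $M$ with parameters $\{n,I_n,\pi,1\}$ is the copula $C_\pi$ which, for each $i$, spreads mass $1/n$ uniformly over the diagonal of $E_i\times E_{\pi(i)}$.
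\end{definition}

Given a matrix $(a_{i,j})$, we call $(i,\pi(i))$, $i=1,\dots,n$, the \emph{cells} of $\pi$ and $\sum_i a_{i,\pi(i)}$ its \emph{weight}. The following is the main theorem of \cite{hi}.

\begin{theorem}\label{main1}
Let $n\geq1$, let $(a_{i,j})$ be a real $n\times n$ matrix, and let $f=a_{i,j}$ on $E_i\times E_j$. Let $\pi^*\in\mathcal{P}$ be any permutation of maximal weight $V$. Then
\[
 \max_{C\in\mathcal{C}}\int f\,dC=\int f\,dC_{\pi^*}=\frac1n\sum_{i=1}^n a_{i,\pi^*(i)}=\frac Vn .
\]
\end{theorem}

\begin{proof}
By definition $\int f\,dC_{\pi^*}=V/n$, so we have to show that $\int f\,dC\leq V/n$ for every copula $C$.

\emph{Raise.} Increase each $a_{1,j}$ until the heaviest permutation through $(1,j)$ has weight $V$. Every permutation has exactly one cell in the first row, so the maximal weight is still $V$ and the entries of $\pi^*$ are unchanged. Since $f$ can only grow, it suffices to prove the bound for the new matrix.

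\emph{Exchange.} Fix $i,j$, put $k=\pi^*(i)$, and take a permutation $\sigma$ of weight $V$ through $(1,j)$. Place a token on each cell of $\sigma$ and a token on each cell of $\pi^*$. Move the token of $\sigma$ at $(1,j)$ to $(1,k)$, and the token of $\pi^*$ at $(i,k)$ to $(i,j)$. Every row and every column still holds two tokens. Join the two tokens of each row, and the two tokens of each column. The resulting multigraph consists of cycles in which row and column edges alternate, so we can colour the tokens alternately red and blue. Each colour occurs once in every row and column, and so forms a permutation, of weight at most $V$. The total weight was $2V$ before the move, hence the move did not increase it:
\begin{equation}\label{key}
 a_{i,j}+a_{1,\pi^*(i)}\leq a_{i,\pi^*(i)}+a_{1,j}.
\end{equation}

\emph{Average.} Let $(X,Y)$ have distribution function $C$, and define $I,J$ by $X\in E_I$, $Y\in E_J$. Put $(i,j)=(I,J)$ in \eqref{key} and take expectations. Each of $I$, $J$ and $\pi^*(I)$ is uniform on $\{1,\dots,n\}$, so the terms $\mathbb{E}[a_{1,\pi^*(I)}]$ and $\mathbb{E}[a_{1,J}]$ cancel, and
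\[
 \int f\,dC=\mathbb{E}[a_{I,J}]\leq\mathbb{E}[a_{I,\pi^*(I)}]=\frac Vn. \qedhere
\]
\end{proof}

Coincidences need no separate treatment. Two tokens in the same cell form a cycle of length two, and the argument applies as written if $i=1$ or $j=k$. The sharp lower bound follows by applying the theorem to $-f$.

The proof also gives an explicit certificate of optimality. Return to the original matrix, let $v_1,\dots,v_n$ be the entries of the raised row, and put $u_i=a_{i,\pi^*(i)}-v_{\pi^*(i)}$. Since no entry was lowered, \eqref{key} yields
\begin{equation}\label{dual}
 a_{i,j}\leq u_i+v_j\quad\text{for all }i,j,\qquad \sum_{i=1}^n u_i+\sum_{j=1}^n v_j=V.
\end{equation}
Here $V-v_j$ is the optimal assignment value of the matrix without row $1$ and column $j$, which is the link with \cite{dem,leo}. For example, take
\[
 (a_{i,j})=\begin{pmatrix}4&1&0\\3&5&2\\1&6&4\end{pmatrix}.
\]
The heaviest permutations through the three cells of the first row have weights $13$, $8$ and $9$, and $\pi^*$ is the identity. Thus $v=(4,6,4)$ and $u=(0,-1,0)$.

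For completeness we deduce the approximation results of \cite{hi}, by essentially the sandwich argument used there.

\begin{theorem}\label{main2}
Let $f$ be continuous on $[0,1]^2$. On each square of the grid $I_{2^n}\times I_{2^n}$, let $\underline{f}_n$ and $\overline{f}_n$ equal the infimum and the supremum of $f$ over that square. Put
\[
 \underline{S}_n=\max_{C\in\mathcal{C}}\int\underline{f}_n\,dC,\qquad
 S=\sup_{C\in\mathcal{C}}\int f\,dC,\qquad
 \overline{S}_n=\max_{C\in\mathcal{C}}\int\overline{f}_n\,dC .
\]
Then $\underline{S}_n\leq S\leq\overline{S}_n$ for every $n$, and both bounds converge to $S$.
\end{theorem}

\begin{proof}
Both maxima are attained, by Theorem \ref{main1}. Let $\delta_n$ be the largest oscillation of $f$ on a square of the grid. Then $\underline{f}_n\leq f\leq\overline{f}_n\leq\underline{f}_n+\delta_n$. Integrating and taking suprema over $\mathcal{C}$ gives
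\begin{equation}\label{sandwich}
 \underline{S}_n\leq S\leq\overline{S}_n\leq\underline{S}_n+\delta_n ,
\end{equation}
and $\delta_n\to0$ by uniform continuity.
\end{proof}

\begin{corollary}
If moreover $f$ has Lipschitz constant $L$, then $\overline{S}_n-\underline{S}_n\leq L\sqrt2/2^n$.
\end{corollary}

\begin{proof}
The squares have diameter $\sqrt2/2^n$, so $\delta_n\leq L\sqrt2/2^n$ in \eqref{sandwich}.
\end{proof}

\section{Applications}\label{appl}

Both statements in this section are known. We include them because they follow in a few lines from the proof above.

\subsection{Uniform Distribution Theory}

A sequence in $[0,1[$ is uniformly distributed (u.d.) if it visits every subinterval with asymptotic frequency equal to its length. Let $f$ be as in Theorem \ref{main1} and let $(x_m)$, $(y_m)$ be u.d. Both sequences visit each $E_i$ with frequency $1/n$, so averaging \eqref{dual} along them gives
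\[
 \limsup_{N\to\infty}\frac1N\sum_{m=1}^N f(x_m,y_m)\leq\frac1n\sum_{i=1}^n u_i+\frac1n\sum_{j=1}^n v_j=\frac Vn .
\]
Since \eqref{dual} holds pointwise, no limiting distribution of the pairs $(x_m,y_m)$ is needed.

For equality, let $T$ translate each $E_i$ onto $E_{\pi^*(i)}$ and take $y_m=T(x_m)$. This sequence is u.d., because the preimage of an interval under $T$ is a finite union of intervals of the same total length. Moreover $f(x_m,y_m)=a_{i,\pi^*(i)}$ whenever $x_m\in E_i$, so the averages converge to $V/n$.

\subsection{Doubly Stochastic Matrices}

Let $B=(b_{i,j})$ be doubly stochastic. The density which equals $nb_{i,j}$ on $E_i\times E_j$ has uniform marginals, so Theorem \ref{main1} gives
\[
 \sum_{i,j=1}^n a_{i,j}b_{i,j}\leq\max_{\pi\in\mathcal{P}}\sum_{i=1}^n a_{i,\pi(i)}
\]
for every real matrix $(a_{i,j})$. Hence no hyperplane strictly separates $B$ from the convex hull of the permutation matrices. This hull is compact, so it contains $B$. Thus the Birkhoff--von Neumann Theorem, which is the starting point of the proof in \cite{hi}, is here a consequence.

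\section{Conclusions}

The sharp bound for integrals of step functions with respect to copulas is the expectation of the four-term inequality \eqref{key}. After one row has been raised, that inequality follows from a single exchange between two optimal permutations.

The restriction to two variables enters through the colouring. With three variables each token has three partners, odd cycles can occur, and the tokens need not split into two assignments. The argument therefore does not extend as it stands to multi-index assignment problems.

\end{document}
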